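# Planning Equivalence in Hierarchical Finite State Machines Using a Potential Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the planning equivalence theorem of Stefansson and Johansson for hierarchical finite state machines with non-negative costs. Their planner replaces the subtrees that contain neither the initial state nor the goal by single states with precomputed exit costs. The theorem says that optimal trajectories of finite cost carry over between the original and the reduced machine, in both directions. The known proof cuts trajectories into pieces and shows, by induction over the hierarchy, that the pieces exit their subtrees optimally. We instead add up the distances from the preprocessing step to form a potential function, and check one inequality for a single transition. No optimality statement about exit trajectories is needed. The optimality of the exit costs, for transitions that leave a removed subtree, follows as a consequence.

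**Index Terms:** Hierarchical finite state machine, optimal planning, potential function, shortest path

## I. Introduction

### A. Motivation

A hierarchical finite state machine (HFSM) describes a large system by nesting small machines inside the states of other machines [4]. Stefansson and Johansson [1] showed how to plan in an HFSM without flattening it. They precompute the cost of leaving each subtree, search in a small reduced machine, and expand the result. The method rests on their planning equivalence theorem [1, Theorem 1], which guarantees that optimality survives both reduction and expansion. In this paper, we prove that theorem by examining one transition at a time.

### B. An illustrative example

A robot with inputs $a$ and $b$ moves in a hierarchy with three layers. Costs are given in parentheses.

- The top layer has transitions $\mathsf{home}\xrightarrow{a}\mathsf{house}$ (10) and $\mathsf{house}\xrightarrow{a}\mathsf{goal}$ (10).
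- The house starts in $\mathsf{door}$ and has the transition $\mathsf{door}\xrightarrow{a}\mathsf{desk}$ (2).
- The desk starts in $\mathsf{idle}$ and has transitions $\mathsf{idle}\xrightarrow{a}\mathsf{done}$ (3) and $\mathsf{done}\xrightarrow{b}\mathsf{idle}$ (1).

An input with no transition in the current machine is passed upwards, so applying $a$ at $\mathsf{done}$ leaves the house. The reduced machine forgets the interior of the house and charges an exit cost of $2+3=5$ when the robot leaves.

The original machine thus charges as the robot moves, while the reduced machine charges at the exit. To compare them, give each interior state a value $h$ by adding its distances from the start, one for each removed layer:

$$h(\mathsf{door})=0,\qquad h(\mathsf{idle})=2+0,\qquad h(\mathsf{done})=2+3.$$

Set $h=0$ outside the house. A wasteful run from $\mathsf{home}$ then looks as follows.

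| Input | $a$ | $a$ | $a$ | $b$ | $a$ | $a$ |
|---|---|---|---|---|---|---|
| State reached | door | idle | done | idle | done | goal |
| Original cost so far | 10 | 12 | 15 | 16 | 19 | 29 |
| Reduced cost so far | 10 | 10 | 10 | 10 | 10 | 25 |
| $h$ | 0 | 2 | 5 | 2 | 5 | 0 |

In each column, the reduced cost plus $h$ is at most the original cost. Our proof shows that this always holds.

### C. Contribution

We prove the planning equivalence theorem for all finite hierarchies with non-negative costs, where optimal trajectories are understood to have finite cost. There are three parts to the paper.

First, we show that reducing a trajectory never increases its cost (Lemma 1). The new ingredient is the potential $h$, which turns this claim into triangle inequalities inside individual machines.

Second, we show that expansion preserves cost (Lemma 2). Since Lemma 1 supplies the whole lower bound, there is no need to show that expansion produces *optimal* exits. What remains is to check one substitution. The theorem then follows from two chains of inequalities.

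Third, we deduce that the computed exit costs are optimal for the transitions that leave a removed subtree (Proposition 1). The earlier proof needs this fact beforehand, whereas ours does not use it.

### D. Related work

HFSMs go back to Harel [4], and the cost-free version of the model used here is due to Biggar, Zamani and Shames [5]. Summarising a component by its behaviour from entry to exit is standard for hierarchical and recursive state machines [6], [7].

In route planning, overlay graphs [8] and contraction hierarchies [9] replace paths by shortcuts that are unpacked after the search. Our proof of Lemma 2 takes this view of expansion. Nested single-entry subgraphs are also exploited for shortest paths in [10].

The use of distances as potentials that telescope along a path is classical [11], [12]. Writing a value as a sum with one term per layer is reminiscent of the MAXQ decomposition [13]. We claim only the application of these ideas to the present theorem.

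Closest to this paper is the work of Stefansson and Johansson, to whom the model, the algorithm and the theorem are due. The theorem first appeared in [2], and the algorithm was extended in [3] and [1]. We know of no proof other than theirs. In [1], it passes through three propositions and two lemmas. Each proposition partitions trajectories into subtrajectories, and two of them establish optimality of exits by induction over the tree. We keep the outer plan of that proof, which compares costs in both directions, and Lemma 2 corresponds to its expansion lemma. The partitions and both optimality inductions are no longer needed. No result from the literature is used below.

### E. Outline

Section II sets up the model and the reduction. Section III presents the theorem and the two lemmas behind it, and Section IV concludes. The Appendix contains the complete proofs.

### F. Notation

For a partial function $f$, we write $f(x)=\emptyset$ when $f$ is undefined at $x$. Distances take values in $[0,\infty]$, and an unreachable node is at distance $\infty$.

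## II. Problem Formulation

The objects in this section are those of [1], in slightly condensed notation.

### A. Hierarchical Mealy Machines

**Definition 1 (Mealy machine).** A Mealy machine (MM) $M$ has a finite state set $Q_M$, a start state $s_M\in Q_M$, a finite input set $\Sigma$ and a partial transition function $\delta:Q_M\times\Sigma\rightharpoonup Q_M$. We say that $q$ *supports* $a$ if $\delta(q,a)\neq\emptyset$. Each such transition has a cost $\gamma(q,a)\in[0,\infty)$.

**Definition 2 (Hierarchical Mealy machine).** A hierarchical Mealy machine (HiMM) $Z$ is a finite rooted tree of MMs with a common input set and disjoint state sets. Every MM except the root *refines* one state of its parent MM, and no state is refined twice. We write $N_q$ for the MM refining $q$, and set $r^+=q$ for each state $r$ of $N_q$. The states of all the MMs are the *augmented states*. The unrefined ones are the *states of $Z$*, and form the set $S_Z$.

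Let $\mathrm{start}(q)=q$ for $q\in S_Z$, and $\mathrm{start}(q)=\mathrm{start}(s_{N_q})$ otherwise. The hierarchical transition function $\psi$ and cost function $\chi$ are given by

$$
\big(\psi(q,a),\chi(q,a)\big)=
\begin{cases}
\big(\mathrm{start}(\delta(q,a)),\ \gamma(q,a)\big), & q\text{ supports }a,\\
\big(\psi(q^+,a),\ \chi(q^+,a)\big), & \text{otherwise.}
\end{cases}
\tag{1}
$$

Both are undefined if the input climbs to the root MM and is not supported there either.

A *trajectory* from $x_1$ to $x_{n+1}$ is a sequence $z=(x_i,a_i)_{i=1}^n$ with $x_i\in S_Z$ and $\psi(x_i,a_i)=x_{i+1}$ for all $i$. Its cost is $C(z)=\sum_{i=1}^n\chi(x_i,a_i)$. We allow the empty trajectory from a state to itself.

Fix $s_{\mathrm{init}},s_{\mathrm{goal}}\in S_Z$. A trajectory is *feasible* if it is non-empty, leads from $s_{\mathrm{init}}$ to $s_{\mathrm{goal}}$ and has finite cost. It is *optimal* if it has least cost among the feasible trajectories.

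### B. Exit Costs

The exit costs $c_a^q$ are computed from the bottom of the tree upwards, as in [1, Algorithm 2]. For $q\in S_Z$, set $c^q_a=0$. For a refined state $q$ with $M=N_q$, form a graph $\hat M$ on the nodes $Q_M\cup\{E_a\}_{a\in\Sigma}$. Each pair $(r,a)\in Q_M\times\Sigma$ gives one arc out of $r$:

- if $r$ supports $a$, the arc goes to $\delta(r,a)$ and has length $c_a^r+\gamma(r,a)$;
- otherwise, it goes to $E_a$ and has length $c_a^r$.

Let $c_a^q$ be the distance from $s_M$ to $E_a$. If it is finite, fix a shortest path $z_a^q$, written as a sequence of pairs.

We also name the remaining distances: for $r\in Q_M$, let $d(r)$ be the distance from $s_M$ to $r$ in $\hat M$. Then $d(s_M)=0$, and the triangle inequality along the arc $(r,a)$ reads

$$d(\delta(r,a))\le d(r)+c_a^r+\gamma(r,a)\qquad\text{if $r$ supports $a$,}\tag{2}$$

$$c_a^{r^+}\le d(r)+c_a^r\qquad\text{otherwise.}\tag{3}$$

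### C. The Reduced HiMM

Let $\mathcal M$ be a set of MMs that is closed under taking parents and includes the MMs containing $s_{\mathrm{init}}$ and $s_{\mathrm{goal}}$. In [1], $\mathcal M$ is the smallest such set, but any choice will do. The MMs in $\mathcal M$ are *kept*, and the others are *removed*.

**Definition 3 (Reduced HiMM).** The reduced HiMM $\bar Z$ is the tree of kept MMs. Its state set $\bar S$ consists of the states of kept MMs that are not refined by a kept MM, and $\bar\psi$ is its hierarchical transition function. The cost $\bar\chi(p,a)$ is accumulated along the climb $p,p^+,\dots$ up to the first state that supports $a$. Each state $q$ on the climb contributes $c^q_a$ if $q\in\bar S$, and also $\gamma(q,a)$ if it supports $a$.

Trajectories of $\bar Z$, their costs $\bar C$, feasibility and optimality are defined as for $Z$. The finite-cost requirement matters only in $\bar Z$, where it rules out exits that cannot be carried out in $Z$.

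For $p\in\bar S$, the value $\bar\psi(p,a)$ is defined exactly when $\psi(p,a)$ is, and then

$$\psi(p,a)=\mathrm{start}(\bar\psi(p,a)),\qquad \bar\chi(p,a)=c_a^p+\chi(p,a).\tag{4}$$

Indeed, both machines make the same climb, take the same transition and descend through the same start states, except that $\bar Z$ stops on reaching $\bar S$. On the climb, only the first state lies in $\bar S$ and only the last supports $a$.

Call an augmented state *hidden* if its MM is removed. Every state of $Z$ is hidden or lies in $\bar S$. Define the projection onto $\bar S$ by $\pi(q)=q$ for $q\in\bar S$ and $\pi(q)=\pi(q^+)$ for hidden $q$.

**Definition 4 (Reduced trajectory).** Given a trajectory $z$ of $Z$, delete each pair $(x,a)$ for which $x$ is hidden and $\pi(\psi(x,a))=\pi(x)$. Replace every other pair $(x,a)$ by $(\pi(x),a)$. The result is $z_R$.

Thus a stay in a removed subtree becomes one pair, which carries the input that ends the stay.

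**Definition 5 (Optimal expansion).** Given a finite-cost trajectory $z$ of $\bar Z$, repeatedly replace a pair $(q,a)$ with $q\notin S_Z$ by the sequence $z_a^q$, until no such pair remains. The result is $z_E$.

### D. Problem Statement

The task is to show that $z\mapsto z_R$ and $z\mapsto z_E$ both take optimal trajectories to optimal trajectories.

## III. Planning Equivalence

The following is [1, Theorem 1], stated for any $\mathcal M$ as in Section II-C.

**Theorem 1 (Planning equivalence).** *Let $Z$ be an HiMM with non-negative costs, and let $\bar Z$ be a reduced HiMM for $s_{\mathrm{init}}$ and $s_{\mathrm{goal}}$. With optimal trajectories required to have finite cost, the following hold.*

*(i) If $z$ is optimal for $Z$, then $z_R$ is optimal for $\bar Z$.*

*(ii) If $z$ is optimal for $\bar Z$, then $z_E$ is optimal for $Z$.*

The theorem follows from one lemma for each operation. Neither lemma assumes that the trajectory is optimal.

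### A. Reduce

**Lemma 1.** *Let $p,p'\in\bar S$, and let $z$ be a trajectory of $Z$ from $\mathrm{start}(p)$ to $\mathrm{start}(p')$. Then $z_R$ is a trajectory of $\bar Z$ from $p$ to $p'$, and $\bar C(z_R)\le C(z)$.*

The proof uses the potential

$$h(q)=0\quad\text{for }q\in\bar S,\qquad h(q)=h(q^+)+d(q)\quad\text{for hidden }q.$$

Start states have $d=0$, so for every $q$ that is hidden or in $\bar S$,

$$h(\mathrm{start}(q))=h(q),\qquad \pi(\mathrm{start}(q))=\pi(q).\tag{5}$$

Intuitively, $h$ is cost that has been paid in $Z$ but not yet charged in $\bar Z$. By (2), a move inside a removed subtree raises $h$ by at most the cost of the move. By (3), the value of $h$ covers the exit cost when the subtree is left.

### B. Expand

**Lemma 2.** *Let $z$ be a finite-cost trajectory of $\bar Z$ from $p$ to $p'$. Then $z_E$ is well defined, is a trajectory of $Z$ from $\mathrm{start}(p)$ to $\mathrm{start}(p')$, and satisfies $C(z_E)=\bar C(z)$.*

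Here each pair $(q,a)$ is a shortcut, and replacing it by $z^q_a$ changes neither its ends nor its length.

### C. Optimal Exits

In [1], exit costs are also described in terms of trajectories. Let $p\in\bar S$ be refined in $Z$. An *$a$-exit trajectory* of $N_p$ starts at $\mathrm{start}(p)$, stays below $p$, and leaves with its last input, which is $a$. Its *exit cost* is the cost of all its pairs except the last. The two lemmas show that this description agrees with Section II-B.

**Proposition 1.** *Let $p\in\bar S$ be refined in $Z$, and suppose that $\bar\psi(p,a)$ is defined and differs from $p$. Then $c_a^p$ is the least exit cost of an $a$-exit trajectory of $N_p$, or $\infty$ if there is none. When finite, it is attained by the expansion of $(p,a)$.*

**Remark 1.** Theorem 1 therefore also holds if exit costs are defined through exit trajectories, as in [1, Definition 10]. The only transitions of $\bar Z$ on which the two definitions can differ are loops $\bar\psi(p,a)=p$ at refined states. For these no exit trajectory exists, so the cost becomes $\infty$. Such loops never occur in $z_R$, so both lemmas, and hence the theorem, are unaffected. Likewise, any optimal exit trajectory may replace the expansion of $(p,a)$, since it has the same ends and cost.

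### D. Identical Machines

In [1], identical subtrees may be shared, which makes the hierarchy a directed acyclic graph whose states are paths from the root. Unfolding this graph gives an HiMM as in Definition 2 with the same transitions and costs. The data $c_a^q$ and $z_a^q$ depend only on the subtree below $q$, so the same data serve for all copies. Theorem 1 thus applies to this case as well.

## IV. Conclusion

### A. Summary

We have proved planning equivalence for HiMMs with non-negative costs. A potential built from local distances shows that reduction cannot increase cost, and a substitution shows that expansion preserves it. The running-time and reconfiguration results of [1] are separate statements, which we have not revisited.

### B. Future Work

The proof uses the uniqueness of start states in (4) and (5). For machines with several start states, a question raised in [1], it is natural to try a potential that also records where the subtree was entered. Another question is whether a similar argument applies to expected costs in stochastic hierarchies.

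## Appendix

### A. Planning Equivalence: Additional Details

*Proof of Lemma 1.* Take a pair $(x,a)$ of $z$ and let $y=\psi(x,a)$. Let $\kappa$ be its contribution to $\bar C(z_R)$, that is, $0$ if the pair is deleted and $\bar\chi(\pi(x),a)$ otherwise. We show that

$$\kappa+h(y)\le h(x)+\chi(x,a).\tag{6}$$

Climb $x,x^+,\dots$ to the first state $q$ that supports $a$ or lies in $\bar S$. Each state $r$ before $q$ is hidden and does not support $a$. Adding $h(r^+)$ to (3) gives $h(r^+)+c_a^{r^+}\le h(r)+c_a^r$ for each such $r$. Since $c_a^x=0$, we obtain

$$h(q)+c_a^q\le h(x).\tag{7}$$

The climb also leaves $\psi(\cdot,a)$, $\chi(\cdot,a)$ and $\pi$ unchanged.

*Case 1: $q$ is hidden.* Then $x$ is hidden, $q$ supports $a$, and $y=\mathrm{start}(v)$, where $v=\delta(q,a)$ lies in the same MM as $q$. By (5), $\pi(y)=\pi(v)=\pi(x)$, so the pair is deleted and $\kappa=0$. By (5), (2) and (7),

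$$h(y)=h(q^+)+d(v)\le h(q)+c_a^q+\gamma(q,a)\le h(x)+\chi(x,a).$$

*Case 2: $q\in\bar S$.* Then $q=\pi(x)$. By (4) and (5), $\pi(y)=\bar\psi(q,a)$ and $h(y)=0$. By (4) and (7),

$$\kappa\le\bar\chi(q,a)=c_a^q+\chi(q,a)\le h(x)+\chi(x,a).$$

This proves (6). Deleted pairs do not change $\pi$. Every other pair falls under Case 2, and so becomes a transition of $\bar Z$ from $\pi(x)$ to $\pi(y)$. Hence $z_R$ is a trajectory from $p$ to $p'$.

By (5), $h$ vanishes at both ends of $z$, and by (6) it stays finite along $z$. Summing (6) over $z$ gives $\bar C(z_R)\le C(z)$. ∎

*Proof of Lemma 2.* For any augmented state $q$ with $\psi(q,a)\neq\emptyset$, regard $(q,a)$ as an arc from $\mathrm{start}(q)$ to $\psi(q,a)$ of length $c_a^q+\chi(q,a)$. By (4), $z$ is a walk of such arcs from $\mathrm{start}(p)$ to $\mathrm{start}(p')$, of length $\bar C(z)<\infty$.

Let $(q,a)$ be an arc of finite length with $q$ refined. Then $z_a^q=(r_j,b_j)_{j=1}^k$ exists, and (1) gives the following.

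- The first arc begins at $\mathrm{start}(r_1)=\mathrm{start}(q)$, since $r_1=s_{N_q}$.
- For $j<k$, we have $\delta(r_j,b_j)=r_{j+1}$. So arc $j$ ends at $\mathrm{start}(r_{j+1})$ and has the same length as in $\hat N_q$.
- The last input $b_k=a$ is not supported by $r_k$. So arc $k$ ends at $\psi(q,a)$ and is longer than in $\hat N_q$ by $\chi(q,a)$.

Thus $z_a^q$ is a walk with the same ends as $(q,a)$ and the same length $c_a^q+\chi(q,a)$. Each replacement therefore preserves the ends and the length of the whole walk.

The replacements terminate, since each introduces only states one layer further down. The final walk uses only states $x\in S_Z$, for which $\mathrm{start}(x)=x$ and $c^x_a=0$. It is therefore a trajectory of $Z$ whose cost equals its length. ∎

*Proof of Theorem 1.* The states $s_{\mathrm{init}}$ and $s_{\mathrm{goal}}$ lie in $\bar S\cap S_Z$. In particular, neither operation changes a first pair at $s_{\mathrm{init}}$, so non-empty trajectories stay non-empty. By the lemmas, both operations preserve feasibility.

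(i) If $z$ is optimal for $Z$, then every feasible trajectory $w$ of $\bar Z$ satisfies

$$\bar C(z_R)\le C(z)\le C(w_E)=\bar C(w).$$

(ii) If $z$ is optimal for $\bar Z$, then every feasible trajectory $w$ of $Z$ satisfies

$$C(z_E)=\bar C(z)\le\bar C(w_R)\le C(w).\qquad ∎$$

### B. Optimal Exits: Additional Details

*Proof of Proposition 1.* Let $p'=\bar\psi(p,a)$. The last input of an $a$-exit trajectory $z$ of $N_p$ leaves the subtree, so it climbs at least to $p$. It therefore leads to $\mathrm{start}(p')$ at cost $\chi(p,a)$. Hence $C(z)$ is the exit cost of $z$ plus $\chi(p,a)$, and $z_R$ is the single pair $(p,a)$. Lemma 1 and (4) give $c_a^p+\chi(p,a)\le C(z)$, so the exit cost is at least $c_a^p$.

Conversely, suppose that $c_a^p<\infty$. The expansion of $(p,a)$ uses only states below $p$, and its last input is $a$. By Lemma 2, it leads from $\mathrm{start}(p)$ to $\mathrm{start}(p')$ at cost $c_a^p+\chi(p,a)$. Since $p'\neq p$, its end is not below $p$. It is thus an $a$-exit trajectory with exit cost $c_a^p$. ∎
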